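\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\V}{\mathbin{\mathsf{V}}}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\rep}{\mathit{repair}}
\newcommand{\mdl}{\mathit{model}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Model Repair via SAT Solving: A Short Proof for CTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model repair asks whether a finite total Kripke structure $M$ can be
made to satisfy a CTL formula $\eta$ by deleting states and
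transitions, while staying total and keeping its initial state. Attie
and Saklawi defined a polynomial-size boolean formula $\rep(M,\eta)$
that is satisfiable exactly when this is possible, and whose satisfying
assignments give repairs. We give a short proof of this theorem, for
the same formula.

Almost every conjunct of $\rep(M,\eta)$ defines a proposition from
earlier ones. Once the retained transitions are chosen, the definitions
have only one solution, so it is enough to check the intended solution.
This one check gives soundness, completeness, and membership in NP.
NP-hardness follows by writing $\E\X$ in front of each variable of a
boolean formula.

The proofs carry over to ATL on turn-based synchronous games. We also
correct a false side claim about auxiliary propositions in the original
soundness theorem.
\end{abstract}

\section{Introduction and Motivation}

When a model violates its specification, one remedy is to remove the
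offending behavior. Attie and Saklawi \cite{AS07} proposed letting a SAT
solver choose what to remove. For a finite total Kripke structure $M$
and a CTL formula $\eta$, they construct a boolean formula
$\rep(M,\eta)$. Their central result is that every satisfying
assignment yields a repair (soundness), and that there is a satisfying
assignment whenever there is a repair (completeness). They also state
that the existence of a repair is an NP-complete problem.

\textbf{Our contribution.}
We prove these results for all of CTL, with the same formula and the
same size bound. The only outside result used in the proofs is that
satisfiability of boolean formulae is NP-complete \cite{Co71}.

In \cite{AS07}, soundness is an induction with a case for each
operator. Universal release takes two arguments that count down along
paths until a state repeats, and existential release is left to the
reader. Completeness is a separate argument, which appeals to a model
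checking algorithm, as does membership in NP.

We never analyze what an arbitrary satisfying assignment says about
paths. We write down the intended assignment, check it, and observe
that the choice of transitions leaves room for no other. This describes
all satisfying assignments (Theorem~\ref{thm:main}), and soundness and
completeness are the two directions of that description. Only one kind
of conjunct needs an argument, which is given once for both path
quantifiers (Lemma~\ref{lem:unroll}). The hardness proof is a
substitution. It needs no normal form, no clause gadgets, and no
consistency condition between a variable and its negation.

Two side statements of \cite{AS07} have to be amended. The last clause
of its Theorem~2, which concerns auxiliary propositions, is false.
Section~\ref{sec:examples} gives a counterexample, and
Corollary~\ref{cor:sound} gives the correct clause. Its Corollary~1, on
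other logics, needs a more specific hypothesis
(Section~\ref{sec:complexity}). Neither change affects the results on
CTL repair stated above.

\textbf{Related work.}
A journal version of \cite{AS07}, with further extensions, is
\cite{ADS18}. Our remarks on proofs refer to the arXiv text; we have
not examined the proofs in the journal version.

Our ingredients are standard, and the saving comes from how they are
combined. That an acyclic system of definitions has a unique solution
is the principle behind Tseitin's translation \cite{Ts68}.
Lemma~\ref{lem:unroll} is the finite form of the fixed point
characterization of Emerson and Clarke \cite{EC80}, which Alur,
Henzinger, and Kupferman \cite{AHK02} use for ATL. We include its
proof. Roy and Neider \cite{RN23} use a similar encoding to learn CTL
formulae. They verify it with a path lemma for each of two fixed point
operators, an induction over formulae, and a separate converse.

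Fr\"ohlich and Meier \cite{FM24} prove that the existence of a
satisfying submodel is NP-complete even for small fragments of CTL.
Their Theorem~18 substitutes temporal formulae for the literals of a
boolean formula, over a layered structure with two states per variable.
Their Theorems~21 and~23 reduce from Hamiltonian path. Closely related
problems were shown NP-complete earlier by Antoniotti \cite{An95}, for
supervisory control, and by van der Hoek, Roberts, and Wooldridge
\cite{HRW07}, for social laws. As we recall it, the work on social laws
already replaces boolean variables by nexttime formulae. Our reduction
is a stripped-down use of this substitution idea, for which we claim no
priority.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:repair}
states the results. Section~\ref{sec:ext} treats constraints on
deletion. Section~\ref{sec:examples} gives two examples, and
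Section~\ref{sec:conc} concludes. The proofs are in
Appendix~\ref{app:proofs}, and the semantics of the two logics are in
Appendix~\ref{app:background}.

\section{Preliminaries}
\label{sec:prelim}

Let $\AP$ be a finite set of atomic propositions. An \emph{atom} is
$\mathsf{true}$, $\mathsf{false}$, or a member of $\AP$. CTL formulae
are
\[
\varphi ::= a \mid \neg\varphi \mid \varphi\land\varphi \mid
\varphi\lor\varphi \mid \Q\X\varphi \mid \Q[\varphi\V\varphi],
\]
where $a$ is an atom and $\Q\in\{\A,\E\}$. In phrases such as ``$\Q$
successor of $s$,'' read $\A$ as ``every'' and $\E$ as ``some.'' An
infinite path satisfies the \emph{release} $\varphi\V\psi$ if $\psi$
holds up to and including the first state where $\varphi$ holds, or
forever if there is no such state.

As in \cite{AS07}, $\sub(\eta)$ consists of the subformulae of $\eta$
and, for each subformula $\xi=\Q[\varphi\V\psi]$, the formulae
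$\Q\X\xi$, $\varphi\lor\Q\X\xi$, and
$\psi\land(\varphi\lor\Q\X\xi)$. It is closed under subformulae and has
at most $4|\eta|$ members.

A Kripke structure $M=(s_0,S,R,L)$ has a finite state set $S$, an
initial state $s_0$, transitions $R\subseteq S\times S$, and a labeling
$L:S\to 2^{\AP}$. We call $M$, or $R$, \emph{total} if every state has
a successor. As in \cite[Appendix~C]{AS07}, input structures are
assumed total.

\section{The Model Repair Problem}
\label{sec:repair}

\begin{definition}[Repair]
A \emph{substructure} of $M=(s_0,S,R,L)$ is a Kripke structure
$M'=(s_0,S',R',L|_{S'})$ with $S'\subseteq S$ and $R'\subseteq R$. It
is a \emph{repair} of $(M,\eta)$ if it is total and
$M',s_0\models\eta$. The \emph{model repair problem} asks whether a
given pair $(M,\eta)$ has a repair.
\end{definition}

A substructure of a total structure is \emph{closed} if it keeps all
transitions that leave its states. From each of its states it has the
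same paths as the whole structure, and so the same formulae hold there.

\subsection{Complexity of the Model Repair Problem}
\label{sec:complexity}

\begin{theorem}
\label{thm:np}
Deciding whether a total Kripke structure and a CTL formula have a
repair is NP-complete.
\end{theorem}

\begin{corollary}
\label{cor:logics}
Let $\mathcal L$ be a logic over total Kripke structures with
polynomial time model checking. Suppose that boolean combinations of
formulae $\E\X p$ can be translated in polynomial time into equivalent
formulae of $\mathcal L$. Then model repair for $\mathcal L$ is
NP-complete.
\end{corollary}

In place of a translation of formulae, Corollary~1 of \cite{AS07} asks
for a polynomial time reduction from CTL model checking. Taken
literally, this is too weak unless $\mathrm{P}=\mathrm{NP}$. CTL model
checking is in P \cite{CES86}, so it reduces to model checking for
propositional logic, for which repair depends only on $L(s_0)$ and is
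in P.

\subsection{CTL Model Repair using SAT solvers}

Let $n=|S|$. The formula of \cite{AS07} uses the following
propositions:
\begin{enumerate}
\item $E_{s,t}$, for $(s,t)\in R$;
\item $X_{s,\xi}$, for $s\in S$ and $\xi$ an atom or a member of
$\sub(\eta)$;
\item $X^m_{s,\xi}$, for $s\in S$, $0\le m\le n$, and
$\xi=\Q[\varphi\V\psi]\in\sub(\eta)$.
\end{enumerate}
For propositions $Y_t$ indexed by states $t$, put
\[
\nxt^{\A}_s(Y_t)=\bigwedge_{t:(s,t)\in R}(E_{s,t}\Rightarrow Y_t),
\qquad
\nxt^{\E}_s(Y_t)=\bigvee_{t:(s,t)\in R}(E_{s,t}\land Y_t).
\]

\begin{definition}[$\rep(M,\eta)$, from \cite{AS07}]
The formula $\rep(M,\eta)$ is the conjunction of the
\emph{requirements}
\begin{equation}
X_{s_0,\eta}
\qquad\text{and}\qquad
\bigvee_{t:(s,t)\in R}E_{s,t}\quad(s\in S)
\label{eq:req}
\end{equation}
and of one \emph{definition} for each $X$-proposition, as follows. Here
$a$ is an atom, $\circ\in\{\land,\lor\}$, and $\xi=\Q[\varphi\V\psi]$.
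\begin{align}
X_{s,a} &\equiv \text{the truth value of $a$ in $s$}
  \label{eq:atom}\\
X_{s,\neg\varphi} &\equiv \neg X_{s,\varphi}\\
X_{s,\varphi\circ\psi} &\equiv X_{s,\varphi}\circ X_{s,\psi}\\
X_{s,\Q\X\varphi} &\equiv \nxt^{\Q}_s(X_{t,\varphi})
  \label{eq:next}\\
X^0_{s,\xi} &\equiv X_{s,\psi}
  \label{eq:base}\\
X^m_{s,\xi} &\equiv X_{s,\psi}\land
  \bigl(X_{s,\varphi}\lor\nxt^{\Q}_s(X^{m-1}_{t,\xi})\bigr)
  \qquad(1\le m\le n)
  \label{eq:step}\\
X_{s,\xi} &\equiv X^n_{s,\xi}
  \label{eq:top}
\end{align}
\end{definition}

Let $d$ be the largest out-degree in $M$. Each member of $\sub(\eta)$
contributes $O(n^2)$ definitions of length $O(d)$. So $\rep(M,\eta)$
has size $O(|\eta|n^2d+n|\AP|)$, and it can be written down in
polynomial time.

We give the superscripted propositions a meaning within CTL itself.

\begin{definition}[Intended assignment]
\label{def:intended}
The \emph{unrollings} of $\xi=\Q[\varphi\V\psi]$ are the formulae
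\[
\xi^0=\psi,\qquad \xi^m=\psi\land(\varphi\lor\Q\X\,\xi^{m-1})
\quad(m\ge1).
\]
For $T\subseteq R$ total on $S$, let $M_T=(s_0,S,T,L)$. The assignment
$\Val_T$ makes
\begin{center}
\begin{tabular}{lll}
$E_{s,t}$ & true iff & $(s,t)\in T$,\\
$X_{s,\xi}$ & true iff & $M_T,s\models\xi$,\\
$X^m_{s,\xi}$ & true iff & $M_T,s\models\xi^m$.
\end{tabular}
\end{center}
\end{definition}

\begin{lemma}[Unrolling]
\label{lem:unroll}
In a total Kripke structure with $n$ states, $\xi=\Q[\varphi\V\psi]$
and $\xi^m$ hold in the same states whenever $m\ge n-1$.
\end{lemma}

\begin{theorem}[Satisfying assignments]
\label{thm:main}
Let $M$ be a total Kripke structure and $\eta$ a CTL formula. The
satisfying assignments of $\rep(M,\eta)$ are exactly the assignments
$\Val_T$ for which $T\subseteq R$ is total and $M_T,s_0\models\eta$.
\end{theorem}

Given an assignment $\Val$, form $\mdl(M,\Val)$ by keeping the
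transitions $(s,t)$ with $E_{s,t}$ true, and then taking the part
reachable from $s_0$.

\begin{corollary}[Soundness]
\label{cor:sound}
If $\Val$ satisfies $\rep(M,\eta)$, then $M'=\mdl(M,\Val)$ is a repair
of $(M,\eta)$. Moreover, for every state $s$ of $M'$ and every
$\xi\in\sub(\eta)$:
\begin{enumerate}
\item $\Val$ makes $X_{s,\xi}$ true iff $M',s\models\xi$;
\item if $\xi$ is a release formula and $0\le m\le n$, then $\Val$
makes $X^m_{s,\xi}$ true iff $M',s\models\xi^m$. For $m\ge n-1$ this is
equivalent to $M',s\models\xi$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Completeness]
\label{cor:complete}
If $M$ is total and $(M,\eta)$ has a repair, then $\rep(M,\eta)$ is
satisfiable.
\end{corollary}

The algorithm \textsc{Repair} of \cite{AS07} returns $M$ if
$M,s_0\models\eta$. Otherwise it runs a sound and complete SAT solver
on $\rep(M,\eta)$. It returns $\mdl(M,\Val)$ if the solver finds an
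assignment $\Val$, and reports failure if not. By the two corollaries,
it returns a repair whenever one exists and reports failure otherwise.

\subsection{ATL Model Repair using SAT solvers}

In a turn-based synchronous game structure, each state $s$ belongs to a
player $\sigma(s)$, and substructures inherit $\sigma$. The quantifiers
of ATL are $\Q=\coal{A}$, for sets $A$ of players. Read ``$\Q$
successor of $s$'' and $\nxt^{\Q}_s$ as for $\E$ if $\sigma(s)\in A$,
and as for $\A$ otherwise. All the definitions above then apply to ATL.
The resulting formula is that of \cite[Section~3.3]{AS07}, once the
stray quantifiers in front of state formulae in its subscripts are
dropped.

\begin{theorem}
\label{thm:atl}
Theorems~\ref{thm:np} and~\ref{thm:main} and
Corollaries~\ref{cor:sound} and~\ref{cor:complete} also hold for ATL
over finite total turn-based synchronous game structures.
\end{theorem}

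\section{Extension to Constraints on Deletion}
\label{sec:ext}

Section~4 of \cite{AS07} conjoins to $\rep(M,\eta)$ a boolean formula
$C$ over the $E_{s,t}$, for instance to forbid the deletion of
uncontrollable transitions. Since Theorem~\ref{thm:main} lists all
satisfying assignments, this needs no further argument:
$\rep(M,\eta)\land C$ is satisfiable iff some total $T\subseteq R$
obeys $C$ and has $M_T,s_0\models\eta$.

\section{Examples}
\label{sec:examples}

\subsection{The Superscripted Propositions}

Theorem~2 of \cite{AS07} claims that a satisfying assignment gives
$X^m_{s,\xi}$ the truth value of $\xi$ in $s$ for every $m$ from $1$ to
$n$. Take a chain $s_0\to\dots\to s_{n-1}$ with $n\ge3$ and a self-loop
at $s_{n-1}$. Let $p$ hold in every state but the last, and put
$\xi=\A[\mathsf{false}\V p]$ and $\eta=\neg\xi$. Then $\xi$ fails in
$s_0$, so $\Val_R$ satisfies $\rep(M,\eta)$. But $\xi^m$ holds in $s_0$
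iff $p$ holds in $s_0,\dots,s_m$, so $X^m_{s_0,\xi}$ is true for all
$m\le n-2$. The claim is therefore false, and the bound $m\ge n-1$ in
Corollary~\ref{cor:sound} is best possible.

\subsection{Variables and Their Negations}

The reduction in \cite{AS07} represents the literals $x_j$ and
$\neg x_j$ by $\A\G(p_j\Rightarrow\E\X q_j)$ and
$\A\G(p_j\Rightarrow\A\X\neg q_j)$, where $\A\G\varphi$ stands for
$\A[\mathsf{false}\V\varphi]$. A substructure that omits the state
labeled $p_j$ satisfies both formulae, a case that the proof there
overlooks. Our reduction represents the literals by $\E\X x_j$ and
$\neg\E\X x_j$, so this case cannot arise.

\section{Conclusions}
\label{sec:conc}

The repair formula describes a circuit whose inputs are the
transitions. Its correctness thus reduces to checking one assignment
for each total set of transitions, and the only temporal fact needed is
that release can be unrolled. In the other direction, the transitions
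that leave a single state already act as independent boolean variables.
Together these two observations give the NP-completeness of CTL model
repair.

\appendix

\section{Proofs}
\label{app:proofs}

The proofs follow the order of the statements. Membership in NP uses
Corollaries~\ref{cor:sound} and~\ref{cor:complete}, whose proofs do not
depend on Theorem~\ref{thm:np}.

\subsection{Proof of Theorem~\ref{thm:np}.}

\begin{proof}
\textit{NP-membership}: By Corollaries~\ref{cor:sound}
and~\ref{cor:complete}, the map $(M,\eta)\mapsto\rep(M,\eta)$ is a
polynomial time reduction to satisfiability.

\textit{NP-hardness}: Let $f(x_1,\dots,x_k)$ be a boolean formula. Let
$M$ have states $0,\dots,k$, each with a self-loop, and transitions
$(0,j)$ for $1\le j\le k$. State $0$ is initial, and $x_j$ holds in
state $j$ only. Put
\[
\eta=f(\E\X x_1,\dots,\E\X x_k).
\]
In a total substructure, $\E\X x_j$ holds in state $0$ iff $(0,j)$ is
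kept. So the substructure is a repair iff the assignment ``$x_j$ is
true iff $(0,j)$ is kept'' satisfies $f$. Every assignment arises in
this way, since keeping all states and self-loops ensures totality.
Hence $(M,\eta)$, which is computable in polynomial time, has a repair
iff $f$ is satisfiable.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:logics}.}

\begin{proof}
For membership, guess a total substructure and model check it. For
hardness, translate the formula $\eta$ of the preceding proof into
$\mathcal L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unroll}.}

\begin{proof}
For $W\subseteq S$, let
\[
F(W)=\{s : s\models\psi,\text{ and either } s\models\varphi
\text{ or $\Q$ successor of $s$ is in } W\}.
\]
By totality, $F(S)$ is the set where $\psi$ holds, so $F^{m+1}(S)$ is
the set where $\xi^m$ holds. As $F$ is monotone,
$S\supseteq F(S)\supseteq F^2(S)\supseteq\cdots$. This chain can shrink
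at most $n$ times, and it is constant once two consecutive terms agree.
Hence $Z=F^n(S)$ satisfies $F(Z)=Z$, and $Z$ is the set where $\xi^m$
holds for every $m\ge n-1$. Let $Y$ be the set where $\xi$ holds.

\textit{$Y\subseteq Z$}: A state $s\in Y$ satisfies $\psi$. If it fails
$\varphi$, then an infinite path from $s$ satisfies $\varphi\V\psi$ iff
its tail does, so $\Q$ successor of $s$ is in $Y$. Thus
$Y\subseteq F(Y)$, and by monotonicity
$Y\subseteq F^n(Y)\subseteq F^n(S)=Z$.

\textit{$Z\subseteq Y$}: Since $Z=F(Z)$, each state of $Z$ satisfies
$\psi$, and if it fails $\varphi$ then $\Q$ successor of it is in $Z$.
So, from a state of $Z$, $\Q$ infinite path stays in $Z$ up to and
including its first $\varphi$-state, or forever if it has none. (For
$\Q=\E$, pick successors in $Z$ until $\varphi$ holds, and arbitrary
successors afterwards.) Such a path satisfies $\varphi\V\psi$.
\end{proof}

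\subsection{Proof of Theorem~\ref{thm:main}.}

\begin{proof}
\textit{For total $T\subseteq R$, the assignment $\Val_T$ satisfies
the definitions.} Under $\Val_T$, the formula $\nxt^{\Q}_s(Y_t)$ says
that $Y_t$ is true for $\Q$ successor $t$ of $s$ in $M_T$. So
\eqref{eq:atom}--\eqref{eq:next} are clauses of the semantics of CTL,
\eqref{eq:base} and \eqref{eq:step} restate the definition of $\xi^m$,
and \eqref{eq:top} is Lemma~\ref{lem:unroll}.

\textit{Given the values of the $E_{s,t}$, the definitions have at
most one solution.} Give $X^m_{s,\xi}$ the rank $(|\xi|,m)$ and
$X_{s,\xi}$ the rank $(|\xi|,n+1)$, and order ranks lexicographically.
Every $X$-proposition is defined in terms of $E$-propositions and
$X$-propositions of lower rank, so the values are forced one after
another.

Now let $\Val$ satisfy $\rep(M,\eta)$, and let $T$ be the set of
transitions $(s,t)$ with $E_{s,t}$ true. By \eqref{eq:req}, $T$ is
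total, so the two facts above give $\Val=\Val_T$. Finally, for total
$T$, the only conjunct that $\Val_T$ can violate is $X_{s_0,\eta}$,
and this is true iff $M_T,s_0\models\eta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sound}.}

\begin{proof}
By Theorem~\ref{thm:main}, $\Val=\Val_T$ for a total $T$ with
$M_T,s_0\models\eta$. The reachable part $M'$ is closed in $M_T$. So it
is total, and its states satisfy the same formulae as in $M_T$. All the
claims now follow from Definition~\ref{def:intended} and
Lemma~\ref{lem:unroll}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:complete}.}

\begin{proof}
Given a repair $M'$ with states $S'$ and transitions $R'$, put
\[
T=R'\cup\{(s,t)\in R : s\notin S'\}.
\]
This is total because $M'$ and $M$ are. Since $M'$ is closed in $M_T$,
we have $M_T,s_0\models\eta$. By Theorem~\ref{thm:main}, $\Val_T$
satisfies $\rep(M,\eta)$.
\end{proof}

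\subsection{Proof of Theorem~\ref{thm:atl}.}

\begin{proof}
Let $\Q=\coal{A}$. It is still true that $\Q\X\varphi$ holds in $s$ iff
$\varphi$ holds in $\Q$ successor of $s$, and that closed substructures
preserve truth. So only the two inclusions in Lemma~\ref{lem:unroll}
and the hardness proof need another look.

For $Y\subseteq F(Y)$, let the strategy $g$ enforce $\varphi\V\psi$
from $s$. Then $s\models\psi$. Suppose that $s$ fails $\varphi$. For
each first step $(s,t)$ that $g$ allows, the strategy
$\pi\mapsto g(s\pi)$ on paths from $t$ enforces $\varphi\V\psi$. There
is one such step if $\sigma(s)\in A$, and all steps are allowed
otherwise. Hence $\Q$ successor of $s$ is in $Y$.

For $Z\subseteq Y$, let the players in $A$ move into $Z$ whenever they
can. Since $Z=F(Z)$, every outcome from a state of $Z$ stays in $Z$ up
to and including its first $\varphi$-state, or forever. It therefore
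satisfies $\varphi\V\psi$.

For hardness, give all states to one player $b$, so that
$\coal{\{b\}}\X$ means $\E\X$.
\end{proof}

\section{Technical Background}
\label{app:background}

\subsection{Computation Tree Logic}

Let $M=(s_0,S,R,L)$ be total. A \emph{path} is a sequence of states in
which consecutive states are related by $R$. For $p\in\AP$, we have
$M,s\models p$ iff $p\in L(s)$. The constants and boolean connectives
have their usual meaning. Further:
\begin{itemize}
\item $M,s\models\Q\X\varphi$ iff $M,t\models\varphi$ for $\Q$
successor $t$ of $s$;
\item $M,s\models\Q[\varphi\V\psi]$ iff $\Q$ infinite path
$u_0u_1\cdots$ with $u_0=s$ satisfies $\varphi\V\psi$. This means that,
for all $i\ge0$, if $M,u_j\not\models\varphi$ for all $j<i$, then
$M,u_i\models\psi$.
\end{itemize}
The remaining operators of CTL are abbreviations. In particular, until
is the dual of release.

\subsection{Alternating-Time Temporal Logic}

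A turn-based synchronous game structure is a total Kripke structure
together with a map $\sigma$ from states to players. A \emph{strategy}
for a set $A$ of players assigns a successor of $u$ to every finite
path that ends in a state $u$ with $\sigma(u)\in A$. Its
\emph{outcomes} from $s$ are the infinite paths from $s$ that follow
these choices. The strategy \emph{enforces} a property from $s$ if all
these outcomes have it.

The formula $\coal{A}\X\varphi$ holds in $s$ iff some strategy for $A$
enforces from $s$ that the second state satisfies $\varphi$. The
formula $\coal{A}[\varphi\V\psi]$ holds in $s$ iff some strategy for
$A$ enforces $\varphi\V\psi$ from $s$. Atoms and boolean connectives
are interpreted as in CTL.

\end{document}
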